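# Beyond Constant Step Sizes: Can a Step-Size Rule Repair Polyak's Momentum?

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth non-convex functions, Polyak's momentum can slow down optimization even when the constant step size is tuned optimally. We ask whether schedules, adaptive step sizes, or line searches can remove this penalty. For the heavy-ball method (HB), they cannot. Over all deterministic step-size rules, the optimal worst-case squared gradient norm after $T$ iterations is $\Theta\big(\Delta L/((1-\beta)T+\log T)\big)$ in every dimension $d\ge4$. We also construct a single function, of higher dimension, on which the same lower bound holds for every step-size sequence that never increases the objective, even one chosen with full knowledge of the function. Muon inherits the lower bound and keeps its factor $(1-\beta)^{-1/2}$ under every rule. Signum behaves differently. A rule that waits until the momentum and the gradient are sufficiently aligned achieves an exponent strictly below $1/2$ in each fixed dimension, although the best possible exponent tends to $1/2$ as the dimension grows.

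## 1 Introduction

Heavy-ball momentum (Polyak, 1964) replaces the gradient by a discounted sum of past gradients. The same buffer underlies Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024). Anonymous (2026) recently showed that this buffer has a worst-case cost on smooth non-convex functions. With exact gradients and optimal constant step sizes, all three methods fall behind their non-momentum counterparts by factors that diverge as $\beta\to1$.

The constant step size is essential to those lower bounds. Most of the hard instances are isotropic quadratics that one well-chosen step solves exactly. The remaining instance is a helix tailored to a given step size. A method with variable steps also has an apparent remedy: when its buffer is stale, it can stand still until the buffer aligns with the current gradient. This raises the question of whether the penalty belongs to momentum itself or only to momentum with a constant step size.

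We address this question by optimizing the worst case over all step-size rules. The penalty is intrinsic for HB and Muon. For Signum, the answer depends on the dimension.

### 1.1 Summary of Our Contributions

All results concern exact gradients and the best iterate. The lower bounds therefore also hold for averaged gradient norms. Write $H:=(1-\beta)T+\log T$.

- In Section 4, we show that the optimal squared gradient norm for HB over all deterministic rules is $\Theta(\Delta L/H)$ for $d\ge4$. We then prove the lower bound on one function for all descent sequences simultaneously, which covers exact, Armijo, and Wolfe line searches.
- In Section 5, we give a rule for Signum whose momentum exponent is $\frac12-\frac1{2(2^d-1)}$. We also show that no rule has an exponent below $\frac12-\frac1{4k+2}$ when $d\ge4k+2$.
- In Section 6, we show that the optimal exponent for Muon is exactly $\frac12$ whenever one side of the matrix is at least four. Variable step sizes thus separate Muon from Signum.

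### 1.2 Related Work

The closest work is Anonymous (2026), whose bounds we recall in Section 3. In the convex setting, Goujaud et al. (2025) rule out acceleration of HB with constant parameters on strongly convex functions, and Ma & Zhang (2026) rule out Nesterov's rate for predetermined schedules. Tao et al. (2026) use rotating gradients in fixed dimension to prove stochastic lower bounds for Signum and Muon with constant parameters. Drori & Shamir (2020) allow adaptive step sizes in their lower bounds for SGD without momentum. The general lower bound of Carmon et al. (2020) applies to every rule, but it has order $\Delta L/T$ and does not depend on $\beta$. To our knowledge, the optimal momentum dependence under adaptive step sizes has not been determined before.

Our proofs use several existing ideas. Resisting oracles go back to Nemirovski & Yudin (1983). We take smooth interpolation, and the device of raising function values along long steps, from Drori & Shamir (2020). Our line-search instance reveals coordinates one at a time, as in Carmon et al. (2020). It also creates and then conserves angular momentum, a mechanism used by Ryu (2026) for the Nesterov flow. Slow progress along directions nearly orthogonal to the gradient is familiar from the Fletcher–Reeves method (Powell, 1977), and our HB upper bound adapts the classical analysis of that method (Al-Baali, 1985).

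## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|\cdot\|_*$ for the nuclear norm. We set $\operatorname{sign}(0)=0$ and $[a]_+=\max\{a,0\}$. Throughout, $\beta\in[1/2,1)$, $T\ge2$, and

$$\varepsilon:=1-\beta,\qquad H:=\varepsilon T+\log T.$$

We call the horizon *long* if $\varepsilon T\ge\max\{8,\log T\}$. In that case $H\le2\varepsilon T$.

### 2.1 Problem Settings

The class $\mathcal F_L(\Delta)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. For Muon, the domain is $\mathbb R^{m\times n}$ with the Frobenius norm, and $r:=\min\{m,n\}$.

### 2.2 Algorithms

Starting from $x_0=0$ and $m_0=0$, each method computes $g_t=\nabla f(x_t)$ and $m_{t+1}=\beta m_t+g_t$. It then sets

$$x_{t+1}=x_t-\eta_t\begin{cases}m_{t+1}&\text{(HB)},\\ \operatorname{sign}(m_{t+1})&\text{(Signum)},\\ U_{t+1}V_{t+1}^\top&\text{(Muon)},\end{cases}\qquad\eta_t\ge0,$$

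where $U_{t+1}S_{t+1}V_{t+1}^\top$ is a compact SVD of $m_{t+1}$.

**Definition 2.1 (Step-size rule).** A *rule* chooses $\eta_t\ge0$ as an arbitrary deterministic function of $L,\Delta,\beta,T$ and the history $(x_s,f(x_s),g_s)_{s\le t}$.

This includes all schedules, AdaGrad-Norm step sizes, and normalization or clipping of the update. A rule may increase the objective.

### 2.3 Worst-Case Performance

We define

$$\mathcal W_{\rm HB}:=\inf_{\text{rules}}\ \sup_{f\in\mathcal F_L(\Delta)}\ \min_{0\le t<T}\|g_t\|^2.$$

The quantities $\mathcal W_{\rm Signum}$ and $\mathcal W_{\rm Muon}$ are defined in the same way, with $\|g_t\|_1$ and $\|g_t\|_*$ in place of $\|g_t\|^2$.

## 3 Momentum Dependence in Existing Bounds

Without momentum, constant step sizes guarantee $2\Delta L/T$, $\sqrt{2\Delta Ld/T}$, and $\sqrt{2\Delta Lr/T}$ under the three criteria. For HB, the following lower bound is known.

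**Proposition 3.1 (Anonymous (2026), Theorem 4.4).** *Let $d\ge4$ and $\beta\in[5/6,1)$. With a constant step size $\eta$, HB satisfies*

$$\liminf_{T\to\infty}\ T\inf_{\eta>0}\sup_{f\in\mathcal F_L(\Delta)}\min_{t<T}\|g_t\|^2\ge\frac{\Delta L}{4\varepsilon}.$$

For Signum and Muon, the same work proves constant-step lower bounds on the averaged norm that grow as $\varepsilon^{-1/4}$. It also gives the following upper bound.

**Proposition 3.2 (Anonymous (2026), Propositions 3.4 and E.1).** *With a suitable constant step size, Signum satisfies, for every $f\in\mathcal F_L(\Delta)$,*

$$\frac1T\sum_{t<T}\|g_t\|_1\le\sqrt{\frac{2(1+3\beta)\Delta Ld}{\varepsilon T}}+\frac{2\beta\sqrt{2\Delta Ld}}{\varepsilon T}.$$

*The same holds for Muon with the nuclear norm and with $r$ in place of $d$.*

For long horizons, this bound is at most $6\sqrt{\Delta Ld/(\varepsilon T)}$. The lower bounds above leave open whether a rule could remove the dependence on $\varepsilon$ altogether.

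## 4 GD vs HB

### 4.1 Arbitrary Step-Size Rules

**Theorem 4.1.** *For every $d\ge4$, $\beta\in[1/2,1)$, and $T\ge2$,*

$$\frac{\Delta L}{6200\,H}\le\mathcal W_{\rm HB}\le\frac{80\,\Delta L}{H}.$$

*The upper bound holds in every dimension for the rule*

$$\eta_t=\frac{\langle g_t,m_{t+1}\rangle}{L\|m_{t+1}\|^2},\tag{1}$$

*with $\eta_t=0$ if $m_{t+1}=0$. This rule never increases the objective.*

The proof is given in Appendix B. Up to constants, $T$ iterations of HB under the best rule are worth $H$ iterations of GD. For long horizons, the slowdown is $\Theta(1/(1-\beta))$. The order of the penalty in Proposition 3.1 therefore persists under every rule, in the same dimension and at finite horizons.

The hard instance explains why waiting fails. Waiting aligns the buffer with the gradient, but it also lengthens the buffer, and a longer buffer takes longer to turn. The instance forces the squared length to double for each constant decrease of the objective. Discounting needs about $1/(1-\beta)$ iterations to undo one doubling.

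### 4.2 Line Searches

A line search inspects $f$ at points other than the iterates, so it is not a rule in the sense of Definition 2.1. The next result places no restriction on the information used.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. For all $L,\Delta,\beta,T$, there is a function $f\in\mathcal F_L(\Delta)$ in dimension at most $CH$ such that every sequence $\eta_t\ge0$ whose HB iterates satisfy $f(x_0)\ge\dots\ge f(x_{T-1})$ also satisfies*

$$\min_{t<T}\|g_t\|^2\ge\frac{c\,\Delta L}{H}.$$

See Appendix C for the proof. The function does not depend on the step sizes, so the bound also holds for every run of a randomized descent procedure. It is tight because (1) is a descent rule.

## 5 SignGD vs Signum

### 5.1 Upper Bound for Signum

While Signum waits, its direction changes through at most $d$ coordinate flips. One of these flips must produce a large relative gain in alignment, and a rule can wait for it. Let

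$$a_t:=\langle g_t,\operatorname{sign}(m_{t+1})\rangle,\qquad I_t:=\{i:g_{t,i}m_{t+1,i}\ge0\},\qquad b_t:=\sum_{i\in I_t}|g_{t,i}|-\sum_{i\notin I_t}|g_{t,i}|.$$

The quantities $a_t$ and $b_t$ agree unless $m_{t+1}$ has a zero entry. Set

$$\lambda:=\varepsilon^{1/(2^d-1)},\qquad\gamma:=19\sqrt{\frac{\lambda\Delta Ld}{\varepsilon T}},\qquad\theta_k:=\frac\gamma2\lambda^{2^{d-k}-1}\quad(1\le k\le d),$$

and consider the rule

$$\eta_t=\begin{cases}a_t/(Ld)&\text{if }b_t\ge\theta_{|I_t|},\\0&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 5.1.** *Suppose $T\ge8/\varepsilon$. For every $f\in\mathcal F_L(\Delta)$, rule (2) is well defined and gives*

$$\min_{t<T}\|g_t\|_1\le19\sqrt{\frac{\Delta Ld}{T}}\ (1-\beta)^{-\frac12+\frac1{2(2^d-1)}}.$$

For $d=1,2,3,4$, the momentum exponents are $0,\frac13,\frac37,\frac7{15}$, compared with $\frac12$ in Proposition 3.2.

### 5.2 Lower Bound for Signum

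The improvement necessarily vanishes as the dimension grows.

**Theorem 5.2.** *For each integer $k\ge1$, there is $\kappa_k>0$ such that, for all $d\ge4k+2$, $\beta\in[1/2,1)$, and $T\ge2$,*

$$\mathcal W_{\rm Signum}\ge\kappa_k\,\varepsilon^{1/(4k+2)}\sqrt{\Delta L/H}.$$

Both theorems are proved in Appendix D. For long horizons and fixed $d\ge4k+2$, the optimal exponent therefore lies between $\frac12-\frac1{4k+2}$ and $\frac12-\frac1{2(2^d-1)}$.

## 6 Implications for SpecGD vs Muon

Anonymous (2026) transfers lower bounds from Signum to Muon through diagonal matrices. With variable step sizes, Muon can also simulate HB, which gives a stronger bound.

**Corollary 6.1.** *Suppose $\max\{m,n\}\ge4$. Then*

$$\mathcal W_{\rm Muon}\ge\frac1{210}\sqrt{\Delta Lr/H}.$$

*In particular, $\mathcal W_{\rm Muon}=\Theta\big(\sqrt{\Delta Lr/((1-\beta)T)}\big)$ for long horizons.*

The proof is in Appendix E. A constant step size is thus optimal for Muon up to an absolute factor.

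The nuclear norm is at most the entrywise $\ell_1$-norm. Hence, for each fixed shape in the corollary and for long horizons, Signum with rule (2) outperforms Muon with any rule in Muon's own worst-case criterion, by a factor that diverges as $\beta\to1$.

## 7 Discussion

**Size of the Effects.** We have not optimized constants. For constant step sizes, Proposition 3.1 remains numerically stronger. The gain for Signum is negligible in large dimension, so its separation from Muon is structural and does not predict training performance.

**Scope.** Our step sizes are non-negative scalars applied after the buffer is formed. The lower bounds do not cover restarts, coordinate-wise step sizes, or the variant of HB that places $\eta_t$ inside the buffer. They also leave open procedures that both increase the objective and use randomness or trial evaluations.

**The Signum Exponent.** Theorems 5.1 and 5.2 do not match in fixed dimension. The optimal exponent is below $\frac12$ by at least $2^{-d-1}$ and at most $O(1/d)$. Its exact value remains open.

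## 8 Conclusion

Neither deterministic step-size rules nor descent line searches remove the momentum penalty of HB on smooth non-convex functions, and no rule removes it for Muon. Signum can use the discreteness of its directions to attain a smaller exponent, but this advantage disappears as the dimension grows.

## A Preliminary Reductions

**Removing the discount.** In the lower bounds, we write $h_t:=-g_t$ and

$$p_t:=-\beta^{-t}m_{t+1}=\sum_{s\le t}\beta^{-s}h_s.$$

Iteration $t$ consists of a *kick*, which adds $\beta^{-t}h_t$ to $p$, followed by a *move* along $p$ for HB or along $\operatorname{sign}(p)$ for Signum. Since $\log(1/\beta)\le2\varepsilon$,

$$\sum_{t<T}\beta^{-t}\le T\beta^{-T}\le e^{2H}.\tag{3}$$

We also use $H\ge\log2$.

**Rescaling.** If $F\in\mathcal F_{L_0}(\Delta_0)$, set $f(x)=aF(x/b)$ with $a=\Delta/\Delta_0$ and $a/b^2=L/L_0$. Then $f\in\mathcal F_L(\Delta)$, and squared gradient norms are multiplied by $\Delta L/(\Delta_0L_0)$. Trajectories on $f$ and $F$ correspond after rescaling the step sizes. If $L_0$ and $\Delta_0$ are fixed in advance, rules correspond as well.

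**Proposition A.1 (Drori & Shamir (2020); see Anonymous (2026), Propositions C.1 and C.2).** *Suppose that finitely many triples $(x_t,g_t,f_t)$ satisfy, for all $s,t$,*

$$f_t-f_s-\langle g_s,x_t-x_s\rangle\ge\frac{\|g_t-g_s\|^2}{4L_0}+\frac{\langle g_t-g_s,x_t-x_s\rangle}2-\frac{L_0\|x_t-x_s\|^2}4.$$

*Then some $L_0$-smooth $F$ has $F(x_t)=f_t$, $\nabla F(x_t)=g_t$, and $\inf F=\min_t\big(f_t-\|g_t\|^2/(2L_0)\big)$.*

**Lemma A.2.** *Fix $K,\Gamma>0$ and a norm $\|\cdot\|_\diamond$. Suppose that every rule can be answered with data $(x_t,g_t,f_t)_{t<T}$ such that $f_0=0$, $f_t\ge-\Gamma$, $\|g_t\|_\diamond\ge1$, $\|g_t\|^2\le14K$, and*

$$\|g_t-g_s\|\le K\|x_t-x_s\|,\qquad|f_t-f_s-\langle g_s,x_t-x_s\rangle|\le K\|x_t-x_s\|^2\tag{4}$$

*for all $s,t$. Then for every rule there is $f\in\mathcal F_L(\Delta)$ with*

$$\min_{t<T}\|\nabla f(x_t)\|_\diamond^2\ge\frac{\Delta L}{7K(\Gamma+1)}.$$

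*Proof.* Since $\frac1{28}+\frac12-\frac74<-1$, Proposition A.1 applies with $L_0=7K$ and gives $F\in\mathcal F_{7K}(\Gamma+1)$. A deterministic rule reproduces the given data on $F$. Rescaling completes the proof. □

## B Proof of Theorem 4.1

### B.1 Proof Sketch

For the lower bound, we prescribe a unit negative gradient along the entire polygonal path. It rotates toward orthogonality with the buffer whenever the method moves. The construction runs in cycles. Each cycle decreases the objective by a bounded amount and doubles $\|p\|^2$, so (3) bounds the number of cycles. One coordinate advances during every cycle, which keeps distant parts of the path apart and permits interpolation. For the upper bound, we show that rule (1) converts growth of $\log\|p\|$ into descent.

### B.2 Construction

It suffices to work in $\mathbb R^4$. Parameterize the path by arc length $\ell$. We define a unit vector $h(\ell)$ and set

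$$f(\ell):=-\int_0^\ell\langle h,dx\rangle.$$

At each iterate, the oracle returns the current values of $f$ and $-h$.

Fix a unit vector $e$ and repeat the following four modes. A mode may change in the middle of a move.

1. **Hold.** Keep $h=e$ until $\langle e,x\rangle$ has increased by $1$. Then choose a plane $\Pi$ orthogonal to both $e$ and the current $p$. Identify $\Pi$ with $\mathbb C$, and write $p=z+q$ with $z\in\Pi^\perp$ and $q\in\Pi$.
2. **Enter.** Turn $h$ at unit speed along the quarter circle from $e$ to $1\in\Pi$.
3. **Evade.** Rotate $h$ counterclockwise in $\Pi$ at unit speed while $\langle h,q\rangle>0$, and keep it fixed otherwise. End this mode as soon as $|q|>\|z\|$, possibly at once.
4. **Exit.** Turn $h$ at unit speed along the quarter circle from its current value $u\in\Pi$ to $e$.

Evade cannot end unless there has been a kick since the start of Enter. Hence only finitely many modes occur.

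The first kick gives $p=e$, and $\langle e,h\rangle\ge0$ always holds. Thus $\langle e,p\rangle>0$, and $\langle e,x\rangle$ is non-decreasing. During Enter, $q$ is real and non-negative. During Evade, either $q=0$ or the oriented angle from $q$ to $h$ lies in $[0,\pi/2]$, because both kicks and the prescribed rotation preserve this property. During Exit, $\langle u,q\rangle\ge0$ persists. Consequently $\langle h,p\rangle\ge0$ in every mode, so $f$ is non-increasing and $\|p\|$ is non-decreasing.

### B.3 Function Values

Hold decreases $f$ by at most $1$. Enter and Exit each decrease it by at most $\pi/2$.

During Evade, $z$ is constant. The quantity $J:=\operatorname{Im}(\bar qh)$ starts at zero and is unchanged by kicks. Along moves, $dJ/d\ell=\langle h,q\rangle$, so

$$-\frac{df}{d\ell}=\frac{\langle h,q\rangle}{\|p\|}\le\frac1{\|z\|}\frac{dJ}{d\ell}.$$

Since $J\le|q|\le\|z\|$ along these moves, Evade decreases $f$ by at most $1$. Each cycle therefore decreases $f$ by less than $6$.

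At the start of Enter, $\|z\|=\|p\|$, and kicks during Enter do not decrease $\|z\|$. At the end of Evade, $\|p\|^2>2\|z\|^2$. If $n$ Evade modes are completed, then (3) gives $2^n\le e^{4H}$, so $n\le6H$. At most $n+1$ cycles begin, and hence

$$f\ge-(36H+6).$$

### B.4 Interpolation Conditions

Fix $\ell<\ell'$ and let $D:=\|x(\ell')-x(\ell)\|$. We verify (4) with $K=19$ for both orderings of these points.

**Case 1: the interval contains exactly $j\ge1$ complete Hold modes.** Monotonicity of $\langle e,x\rangle$ gives $D\ge j$. The interval meets at most $j+2$ cycles, so $|f(\ell')-f(\ell)|\le6(j+2)\le18D^2$. The linear term in (4) is at most $D\le D^2$ in absolute value, and $\|h(\ell')-h(\ell)\|\le2D$.

**Case 2: it contains no complete Hold mode.** The interval lies within one sequence Hold, Enter, Evade, Exit, Hold. We use the plane $\Pi$ of this sequence throughout. If the run ends during the first Hold, choose any admissible plane.

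Within the sequence, kicks change $z$ only by non-negative multiples of $e$. Thus $z$ stays in a fixed planar sector of angle at most $\pi/2$.

We claim that $q$ also lies in a fixed sector of angle at most $\pi/2$ whenever the path moves with $|q|>\|z\|$. Such motion is impossible in the first Hold, where $q=0$, and in Evade. After Evade, $q$ lies in the cone generated by $u$ and by its value at the end of Evade, and this cone has angle at most $\pi/2$.

It remains to consider $|q|>\|z\|$ during Enter. Then some kick in this mode added more to $q$ than to $\langle e,p\rangle$, so $h$ has already turned by more than $\pi/4$. All later kicks in Enter preserve $|q|>\|z\|$. Evade therefore ends at once, and $q$ remains positive real for the rest of the sequence. This proves the claim.

Let $D_z$ and $D_q$ be the norms of the components of $x(\ell')-x(\ell)$ in $\Pi^\perp$ and $\Pi$. Integrating over $[\ell,\ell']$, define

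$$I_z:=\int\frac{\|z\|}{\|p\|},\qquad I_q:=\int_{\{|q|>\|z\|\}}\frac{|q|}{\|p\|}.$$

Projection onto the bisectors of the two sectors gives $D_z\ge I_z/\sqrt2$ and $D_q\ge I_q/\sqrt2-I_z$. Hence

$$\ell'-\ell\le2I_z+I_q\le(2+2\sqrt2)D_z+\sqrt2D_q\le6D.$$

Since $h$ is $1$-Lipschitz in $\ell$, the gradient difference is at most $6D$. The Taylor remainder is at most $(\ell'-\ell)^2/2\le18D^2$.

Lemma A.2 now yields

$$\mathcal W_{\rm HB}\ge\frac{\Delta L}{133(36H+7)}\ge\frac{\Delta L}{6200H}.$$

### B.5 Upper Bound

Run rule (1), and write $a_t:=\langle g_t,m_{t+1}\rangle$ in this subsection. If $\langle g_t,m_t\rangle\ge0$, then $a_t\ge\|g_t\|^2$, so $\eta_t\ge0$, and smoothness gives

$$\langle g_{t+1},m_{t+1}\rangle\ge a_t-L\eta_t\|m_{t+1}\|^2=0.$$

These inequalities hold for all $t$ by induction from $m_0=0$. The descent lemma gives $f(x_{t+1})\le f(x_t)-\eta_ta_t/2$.

We may assume $G:=\min_{t<T}\|g_t\|>0$. Put $M_t:=\|m_t\|^2/G^2$ and $\delta_t:=M_{t+1}-\beta^2M_t$. Then $\delta_t=(2a_t-\|g_t\|^2)/G^2$ lies in $[1,2a_t/G^2]$. Summing the descent inequalities gives

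$$\sum_{t<T}\frac{\delta_t^2}{M_{t+1}}\le\frac{8\Delta L}{G^2}.$$

For $t\ge1$, the number $y:=\beta^2M_t$ is at least $1/4$. Thus $y+\delta_t\le5y\delta_t$, and

$$\log\frac{M_{t+1}}{\beta^2M_t}\le\frac{\delta_t}{y}\le\frac{5\delta_t^2}{M_{t+1}}.$$

Also $\log M_1\le\delta_0^2/M_1$. By AM–GM, $M_T\ge\sum_{j<T}\beta^{2j}\ge T\beta^{T-1}$. Therefore

$$\frac H2\le\log T+(T-1)\varepsilon\le\log\frac{M_T}{\beta^{2(T-1)}}\le\frac{40\Delta L}{G^2}.\qquad\square$$

## C Proof of Theorem 4.2

### C.1 Proof Sketch

The function is radial in a variable $y$, about a center controlled by switches $v_1,\dots,v_n$. While the center is fixed, the angular momentum of $(y,p)$ is conserved for arbitrary step sizes. Each switch shifts the center in a new direction faster than $y$ can follow, which multiplies the angular momentum by a constant greater than one. Descent keeps $y$ near the center. Thus $\|p\|$ must grow exponentially in the number of switches passed, and (3) limits that number to $O(H)$.

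### C.2 Construction

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- $\chi$ is non-decreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\omega$ is non-decreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[4,\infty)$, and has $\omega'\ge1/4$ on $[1/2,3]$.
- $\phi$ takes values in $[0,1]$, vanishes outside $[-1,1]$, and has $\phi'\ge1/2$ on $[0,1/2]$.
- $\Theta\le2$ is non-decreasing, equals the identity on $(-\infty,1]$, and is constant on $[2,\infty)$.

Set $M:=1+\sup\chi'+\sup|\phi'|$, $W:=40M^2$, and $B:=2W+4$. These are absolute constants. For $x=(y_0,\dots,y_n,v_1,\dots,v_n)$, put $v_{n+1}:=0$ and

$$c:=(1,\chi(v_1),\dots,\chi(v_n)),\qquad\rho:=\tfrac12\|y-c\|^2,$$

$$S:=\sum_{j=2}^n\chi(v_{j-1}-1)\phi(v_j),\qquad U:=\sum_{j=1}^n(1-\omega(v_j))(1-\chi(v_{j+1})).$$

Define

$$F:=B\,\Theta(\rho/B)-(1-\chi(\rho))\,\Theta(S)+WU.$$

We start at $y=0$, $v=(1,0,\dots,0)$, which a translation moves to the origin. The initial gap is at most $Wn+3$.

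The smoothness constant is independent of $n$. Indeed, $S$ and $U$ have tridiagonal Hessians with bounded entries. Since $S\ge0$, this implies $\|\nabla S\|^2=O(S)$. Moreover, $\|\nabla\rho\|^2=O(\rho)$, and $\nabla^2\rho$ is block diagonal with norm $O(1+\sqrt\rho)$. Hence $\Theta(\rho/B)$, $\chi(\rho)$, and $\Theta(S)$ have uniformly bounded values, gradients, and Hessians.

A point is in *stage* $k\le n$ if $v_j>2$ for $j<k$, $0\le v_k\le2$, and $v_j=y_j=0$ for $j>k$. It is in stage $n+1$ if $v_1,\dots,v_n>2$. In every stage, $0\le S\le1$.

Consider a point in stage $k\le n$ with $\rho\le B$ and $|y_k|\le1/2$. With $\mu:=1+\chi'(\rho)S\in[1,M]$, we have

$$\nabla_yF=\mu(y-c),\qquad-\partial_{v_j}F=\mu(y_j-c_j)\chi'(v_j)+(1-\chi(\rho))\partial_{v_j}S-W\partial_{v_j}U.\tag{5}$$

Substitution gives three facts.

- **(a)** The derivatives in $y_j$ and $v_j$ vanish for $j>k$, and $-\partial_{v_j}F\ge0$ for $j\le k$.
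- **(b)** If $v_k\ge1/2$, then $-\partial_{v_k}F\ge W/4-\frac32M^2-M\ge6M\ge4|\partial_{y_k}F|$.
- **(c)** If $v_1\ge1$, then $\|\nabla F\|\ge1/2$.

To check (c), fact (b) lets us assume $v_k<1/2$, so $k\ge2$. If $v_{k-1}\le3$, then $-\partial_{v_{k-1}}F\ge W/4$. If $\rho\ge1$, then $\|\nabla_yF\|\ge\sqrt2$. Otherwise, $-\partial_{v_k}F\ge\phi'(v_k)\ge1/2$.

### C.3 Invariants of Descent Trajectories

**Lemma C.1.** *Along any descent trajectory, the following hold up to and including the first iterate in stage $n+1$.*

1. *Every iterate is in some stage, each $v_j$ is non-decreasing, and a move advances the stage by at most one.*
2. *Along every move starting in a stage at most $k$, we have $|y_k|\le v_k/4$. Along moves starting in stage $1$, we also have $|y_0|\le v_1/4$.*
3. *Every iterate has $\rho<B$.*

*Proof.* Assume the claims through $x_t$. Then (5) and facts (a)–(c) apply to all kicks so far. Fact (a) gives the first claim for the next move.

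As long as $v_k\le1$, we have $c_k=0$, so $y_k$ and its buffer entry remain zero. For the remaining kicks in stage $k$, fact (b) bounds the $y_k$ component by a quarter of the $v_k$ component. The same bound passes to $p$ and then to the displacement. In stage $1$, we have $v_1\ge1$ and $|\partial_{y_0}F|\le\frac32M$, so the argument also applies to $y_0$.

For the third claim, let $k$ be the largest index such that $\partial_{v_k}F(x_s)\ne0$ for some $s\le t$, and take the first such $s$. If $k=1$, then $s=0$ and $\rho(x_s)=1/2$. If $k\ge2$, then $v_k=0$ at $x_s$, this point is in stage $k$, and (5) forces $\rho(x_s)<2$. In both cases, the terms of $U(x_s)$ with $j\le k-2$ vanish, so

$$F(x_s)\le2+W(n-k+2).$$

At $x_{t+1}$, we have $v_j=0$ for $j>k$, so

$$F(x_{t+1})\ge B\,\Theta(\rho/B)-1+W(n-k).$$

Descent gives $B\,\Theta(\rho/B)\le2W+3<B$, and hence $\rho<B$. □

### C.4 Completion of the Proof

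Suppose that the trajectory reaches stage $n+1$. Let $\pi_k$ denote projection onto the coordinates $y_0,\dots,y_k$, let $\mathbf 1$ be the all-ones vector, and define

$$J_k:=\pi_k(y-\mathbf 1)\wedge\pi_kp.$$

Moves preserve $J_k$ because they are parallel to $p$. By (5), kicks in stages greater than $k$ also preserve it. Let $\Omega_k$ be the norm of $J_k$ on the move that leaves stage $k$.

A kick in stage $1$ adds $\beta^{-t}(1-y_0)(1-c_1)\ge0$ to the single component of $J_1$. The first kick adds $1$. Thus $\Omega_1\ge1$.

For $k\ge2$, take the point with $v_k=2$ on the move leaving stage $k$. At this point, write $a=\pi_k(y-\mathbf 1)$ and $a'=\pi_{k-1}a$. Lemma C.1 gives $|y_k-1|\ge1/2$. It also gives $\|a'\|^2\le2B$, by convexity between the endpoints of the move. Since $\Omega_{k-1}>0$, we have $a'\ne0$. Projection does not increase distances, so

$$\Omega_k=\|a\|\operatorname{dist}(\pi_kp,\mathbb Ra)\ge\|a\|\operatorname{dist}(\pi_{k-1}p,\mathbb Ra')=\frac{\|a\|}{\|a'\|}\Omega_{k-1}\ge\Big(1+\frac1{8B}\Big)^{1/2}\Omega_{k-1}.$$

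At the first iterate in stage $n+1$, we have $\|y-\mathbf 1\|\le\sqrt{2B}$. By (3) and (5), the incoming move has $\|\pi_np\|\le M\sqrt{2B}\,e^{2H}$. Therefore

$$\Big(1+\frac1{8B}\Big)^{(n-1)/2}\le2BMe^{2H}.$$

Choose the smallest $n$ that violates this inequality. Then $n=O(H)$, and no descent trajectory reaches stage $n+1$ within the horizon. Fact (c) gives $\|\nabla F(x_t)\|\ge1/2$ for all $t<T$. Since $F$ has smoothness $O(1)$ and initial gap $O(H)$, rescaling proves the theorem. □

## D Proofs of Theorems in Section 5

### D.1 Proof Sketch

Both proofs compare descent with growth of the logarithm of the buffer norm. For the upper bound, the thresholds ensure that each waiting period is paid for by the move that ends it. For the lower bound, we use coordinates of geometrically increasing size that flip in order. The method can reach a large flip only after a smaller one has enlarged the buffer.

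### D.2 Proof of Theorem 5.1

**Basic inequalities.** Write $s_t=\operatorname{sign}(m_{t+1})$ and $s_{-1}=0$. Since $g_t=m_{t+1}-\beta m_t$ and the sign function is monotone, every term $g_{t,i}(s_{t,i}-s_{t-1,i})$ is non-negative. This term equals $|g_{t,i}|$ when $m_{t+1,i}=0$. Thus $\langle g_t,s_{t-1}\rangle\ge0$ implies

$$a_t\ge\sum_{i:\,m_{t+1,i}=0}|g_{t,i}|=b_t-a_t\ge0.$$

In particular, $I_t\ne\emptyset$, and (2) defines a non-negative step size. Smoothness then gives $\langle g_{t+1},s_t\rangle\ge a_t-Ld\eta_t\ge0$. By induction, for all $t$,

$$\langle g_t,s_{t-1}\rangle\ge0,\qquad0\le a_t\le b_t\le2a_t.$$

Let $\mu_t:=\|m_t\|_1$. Pairing $m_{t+1}$ with $s_{t-1}$ and with $s_t$ gives

$$\beta\mu_t\le\mu_{t+1}\le\beta\mu_t+a_t.\tag{6}$$

Call $t$ *active* if $b_t\ge\theta_{|I_t|}$. The descent lemma gives $\sum_{\text{active}}a_t^2\le2\Delta Ld$.

Suppose for contradiction that $\|g_t\|_1>\gamma$ for all $t<T$. Put $\nu_t:=\mu_t+\theta_1/\varepsilon$. Then $\beta\nu_t\le\nu_{t+1}\le\beta\nu_t+a_t+\theta_1$. Using $\log x\le x-1$ and $\nu_T\ge\nu_0$, we obtain

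$$\varepsilon T\le\sum_{t<T}\frac{a_t+\theta_1}{\nu_t}.\tag{7}$$

The thresholds increase to $\theta_d=\gamma/2$ and satisfy

$$\theta_1^2=\frac{\gamma^2\varepsilon}{4\lambda},\qquad\theta_{k+1}^2=\frac{\gamma\theta_k}{2\lambda}.$$

**Active iterations.** Here $a_t\ge\theta_1/2$. The corresponding term in (7) is at most

$$\frac{3\varepsilon a_t}{\theta_1}\le\frac{6\varepsilon a_t^2}{\theta_1^2}=\frac{24\lambda a_t^2}{\gamma^2}.$$

**Waiting periods.** Consider a maximal inactive run $t,\dots,t+n-1$. The gradient equals a fixed vector $g$ at times $t,\dots,t+n$, and the sets $I_t,\dots,I_{t+n}$ are nested increasingly. Let $k:=|I_{t+n-1}|$ and $Z:=\sum_{j=1}^n\beta^{-j}$.

Throughout the run, the alignment $a$ is less than $\theta_k\le\gamma/2$. Since $\beta^{-n}m_{t+n}=m_t+Zg$, inequality (6) gives

$$Z\gamma-\mu_t\le\beta^{-n}\mu_{t+n}\le\mu_t+Z\gamma/2.$$

Thus $Z\le4\mu_t/\gamma$. Because $\nu_{t+j}\ge\beta^j\nu_t$, the run contributes at most $2\theta_kZ/\nu_t\le8\theta_k/\gamma$ to (7).

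If the run reaches the end of the horizon, this contribution is at most $4$. Otherwise $t+n$ is active. The set $I$ must then have grown, since the test in (2) depends only on $g$ and $I$. Hence $a_{t+n}\ge\theta_{k+1}/2$, and the contribution is at most $64\lambda a_{t+n}^2/\gamma^2$.

Combining the cases gives

$$\varepsilon T\le4+\frac{88\lambda}{\gamma^2}\cdot2\Delta Ld=4+\frac{176}{361}\varepsilon T,$$

which contradicts $\varepsilon T\ge8$. □

### D.3 Proof of Theorem 5.2

Here $C$ denotes constants that depend only on $k$. Set

$$A:=\varepsilon^{-1/(2k+1)},\qquad c_j:=A^{j-k}\quad(0\le j\le k),$$

so that $c_k=1$ and $c_0^2=A\varepsilon$. We use two blocks of $2k+1$ coordinates. All other coordinates have zero gradient.

**One block.** Let $\Lambda(q,\zeta)\in\mathbb R^{2k+1}$ have entries $\zeta$ and $\frac{c_j}2(j\zeta\pm q)$ for $1\le j\le k$. For $\zeta>0$,

$$N(q,\zeta):=\|\Lambda(q,\zeta)\|_1=\zeta+\sum_{j=1}^kc_j\max\{j\zeta,|q|\}.$$

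The subgradient $(\sigma,\tau):=\Lambda^\top\operatorname{sign}\Lambda(q,\zeta)$ of $N$ is

$$\sigma=\operatorname{sign}(q)\sum_{j=1}^kc_j\vartheta_j,\qquad\tau=1+\sum_{j=1}^kjc_j(1-\vartheta_j),\qquad\vartheta_j:=\frac{1+\operatorname{sign}(|q|-j\zeta)}2.$$

Thus $|\sigma|\le k$ and $1\le\tau\le C$. The ratio $|\sigma|/\tau$ is non-decreasing in $|q|/\zeta$.

The negative gradient of the block will be $\Lambda(u,w)$, with $|u|\le1$ and $w\ge c_0$. Its part of $p$ is then $\Lambda(q,\zeta)$, and a kick adds $\beta^{-t}(u,w)$ to $(q,\zeta)$. Parameterize the path by accumulated step size $\ell$. The block contributes $\sigma u+\tau w$ to $\langle h,dx/d\ell\rangle$.

**Choice of $u$.** Initially, $u=1$ in both blocks. Assign the windows $[2i,2i+2]$ of the $\ell$-axis alternately to the two blocks. When the path enters a window, its block reads the current sign of $q$. Over the window, the block changes $u$ linearly to $-\operatorname{sign}(q)$, or leaves it unchanged if $q=0$. Outside its own windows, a block keeps $u$ constant.

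Hence $|u'|\le1$. At least one block always has $|u|=1$, so $\|h\|_1\ge1$.

**Choice of $w$.** Set

$$w=c_0+v,\qquad v=v^*+\xi,\qquad v^*:=[-\sigma u]_+/\tau.$$

Initially $v=0$, and $v^*=\xi=0$ after the first kick. Along moves, let $\xi'=-\xi$. At later kicks, keep $v$ fixed and let $\xi$ absorb the change in $v^*$.

A kick cannot increase $v^*$. Indeed, if $v^*>0$ afterward, then $qu<0$ afterward. The kick has therefore preserved the sign of $q$ and reduced $|q|/\zeta$. It follows that $\xi\ge0$.

Along moves, $|(v^*)'|\le|\sigma||u'|\le k$ and $v'\le2k-v$. Thus $0\le v\le2k$ and $|v'|\le3k$. In particular, $h$ is bounded by $C$ and is $C$-Lipschitz in $\ell$.

By construction,

$$\sigma u+\tau w=[\sigma u]_++\tau\xi+\tau c_0\ge0.\tag{8}$$

By convexity, $N$ is therefore non-decreasing along the segment traced by every kick. It is at least $1$ after the first kick, and at most $Ce^{2H}$ throughout by (3).

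**Bounding the decrease.** The integral of $\xi$ is at most the sum of its jumps. These jumps are the drops of $v^*$, whose sum is at most $\int|(v^*)'|$ because $v^*$ starts at zero and stays non-negative. Consequently,

$$\int\big([\sigma u]_++\tau\xi\big)\,d\ell\le C\int_E|\sigma|\,d\ell,\qquad E:=\{\ell:qu>0\text{ or }u'\ne0\}.\tag{9}$$

An *excursion* is a maximal run of consecutive moves on which $q$ has the same non-zero sign. Outside excursions, $\sigma=0$. Within six units of $\ell$ from the start of an excursion, the block completes one of its windows, unless the excursion has already ended. It then keeps $u=-\operatorname{sign}(q)$ for the rest of the excursion. Each excursion therefore meets $E$ in length at most $6$.

The first excursion contributes at most $C$ to (9). For any later excursion, the segment of its first kick contains a point $(0,\zeta_0)$ with $\zeta_0>0$. Take the state $(q,\zeta)$ of the excursion that maximizes $|q|/\zeta$, and let $j:=\min\{k,\lfloor|q|/\zeta\rfloor\}$.

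If $j=0$, then $\sigma=0$ throughout the excursion. Otherwise $|\sigma|\le kc_j$, so the excursion contributes at most $Cc_j=CAc_{j-1}$. We also have

$$\frac{N(q,\zeta)}{N(0,\zeta_0)}\ge1+\frac{c_{j-1}}{N(0,1)}.$$

For $j\ge2$, this follows from $\zeta\ge\zeta_0$ and the term of index $j-1$ in $N$. For $j=1$, it follows from $\zeta-\zeta_0\ge c_0|q|\ge c_0\zeta_0$, which uses $w\ge c_0|u|$.

Each later excursion thus contributes at most $CA$ times an increment of $\log N$. These increments occur on non-overlapping portions of the kick segments, along which $N$ is non-decreasing. Summing them shows that (9) is at most $CAH$.

**Function values and interpolation.** Set $f_0=0$ and

$$f_{t+1}:=f_t-\int_{\text{move }t}\langle h,dx\rangle+\eta_t^2.$$

The terms $\tau c_0$ from the two blocks, together with $\eta_t^2$, cause a net decrease of at most $Cc_0\eta_t-\eta_t^2\le C^2c_0^2/4$ per move. Since $c_0^2T\le AH$, equations (8) and (9) give $f_t\ge-CAH$.

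The first coordinate of each block moves at unit speed because $\zeta>0$. Hence $\|x_t-x_s\|\ge\sum_{s\le i<t}\eta_i$ for $s<t$. The Lipschitz bound on $h$ and the inequality $\sum\eta_i^2\le(\sum\eta_i)^2$ give (4) with $K=C$. Lemma A.2 yields $\mathcal W_{\rm Signum}^2\ge\Delta L/(CAH)$, which is the claimed bound. □

## E Proof of Corollary 6.1

By transposition, assume $m\le n$. Let $k:=\min\{m,\lfloor n/4\rfloor\}\ge r/7$. For $v\in\mathbb R^4$, let $\mathcal E(v)$ be the matrix $k^{-1/2}I_k\otimes v^\top$, padded with zeros to size $m\times n$. The map $\mathcal E$ is a linear isometry. For $v\ne0$, the matrix $\mathcal E(v)$ has $k$ equal non-zero singular values, nuclear norm $\sqrt k\|v\|$, and polar factor $\sqrt k\,\mathcal E(v)/\|v\|$.

Given $F\in\mathcal F_L(\Delta)$ on $\mathbb R^4$, set $f(X):=F(\mathcal E^*X)$, where $\mathcal E^*$ is the adjoint. Then $f\in\mathcal F_L(\Delta)$ and $\nabla f(\mathcal E(x))=\mathcal E(\nabla F(x))$.

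By induction, the Muon iterates on $f$ are $\mathcal E(x_t)$, where $x_t$ follows HB on $F$ with step sizes $\sqrt k\,\eta_t/\|m_{t+1}\|$. Neither method moves when the buffer is zero. Every Muon rule thus induces an HB rule, and Theorem 4.1 gives

$$\mathcal W_{\rm Muon}^2\ge\frac{k\Delta L}{6200H}\ge\frac{r\Delta L}{210^2H}.$$

For long horizons, Proposition 3.2 supplies the matching upper bound. □
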